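# Near-optimal model reduction for stable linear systems with low-rank switching under a range condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulze and Unger reduce a linear switched system (LSS) by reducing a time-invariant envelope system, and they bound the error a posteriori under a small-gain condition. For switching that depends on time only, we replace this condition by exponential stability under arbitrary switching. Once the envelope error is small, the bound becomes a priori and stability is preserved. Our main result is a converse. Let the LSS also be minimal and satisfy a range condition, which is automatic for two modes. If any LSS of order $r$ without state jumps approximates it with a sufficiently small worst-case $\mathcal L_2$ error $\varepsilon$, then balanced truncation of the envelope system to order at most $r$ has error $O(\varepsilon\log^8(1/\varepsilon))$. The constant depends on the numbers of modes and ports and on gain, sectorial decay, reachability and observability bounds, but not otherwise on the dimension, the order $r$, or the stiffness. For a heat equation with a switched boundary condition it is independent of the mesh.

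**Keywords:** switched system, model reduction, envelope system, balanced truncation, lower bound

**AMS subject classification:** 93C30, 93B11, 41A17

## 1 Introduction

Opening a valve or a window changes only a few of the equations that describe a large physical system. Such processes lead to linear switched systems (LSS)

$$\Sigma:\qquad \dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=C_{\sigma(t)}x(t),\qquad x(0)=0,\tag{1}$$

with state $x(t)\in\mathbb R^n$, in which the differences $A_1-A_i$ have low rank. The switching signal $\sigma:[0,\infty)\to\{1,\dots,\ell\}$ is an arbitrary function of time with finitely many jumps on bounded intervals. We omit feedthrough terms, which cancel in the error when copied to the reduced model.

Several model order reduction methods for (1) come with error bounds. Petreczky, Wisniewski and Leth [11] extend the balanced truncation bound to systems whose Lyapunov inequalities have common solutions. Gramians defined by equations are used in [6], where the bound needs a dwell time, and in [12], where it needs additional matrix inequalities. Piecewise balanced reduction, reviewed in [9], relaxes such assumptions and has an a posteriori estimator. Schulze and Unger [14] write (1) as a linear time-invariant (LTI) *envelope system* in feedback with the switching. They reduce this LTI system and prove an a posteriori bound under a small-gain condition.

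Each of these results bounds the error of one particular reduced model. For LTI systems one knows more, since no model of order $r$ has an error below the $(r+1)$st Hankel singular value [5]. We know of no such result for the envelope method. Indeed, the envelope system admits inputs that the switching cannot generate, and [14] lists this, along with the apparent conservatism of the bound, as a weakness of the method.

**Example 1.1.** A room with a heater at $\xi=0$ and a window at $\xi=1$ is modeled by

$$\partial_tz=\partial_\xi^2z,\qquad -\partial_\xi z(t,0)=u(t),\qquad \partial_\xi z(t,1)+k_{\sigma(t)}z(t,1)=0,\qquad y=\int_0^1z\,d\xi,$$

with $0<k_1<k_2$. Finite elements give an LSS with rank-one switching. The small-gain condition fails as soon as $k_2\ge2k_1$. Moreover, $\|A_1\|$ and $\|A_1-A_2\|$ are unbounded under mesh refinement, so mesh-independent estimates must avoid these norms (see Section 5).

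For systems that are exponentially stable under arbitrary switching, our contributions are as follows.

1. The bound of [14] holds without the small-gain condition, and its constant is no larger when that condition holds. For small envelope errors we obtain an a priori bound and preservation of stability (Theorem 3.1).
2. For minimal systems satisfying a range condition, the neglected Hankel singular values of the envelope system determine the best error over **all** LSS of the form (1) and order $r$, up to a constant and a power of a logarithm. When this error is small, balanced truncation of the envelope system attains it up to the same factors (Theorem 4.2). This is the main result.
3. In Example 1.1 the constant is uniform over all sufficiently fine meshes (Section 5).

## Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_2$ for the $\mathcal L_2$ norm, and $\Lambda(\varepsilon)=\log(\mathrm e+1/\varepsilon)$. The product $\varepsilon\Lambda(\varepsilon)^8$ is $0$ at $\varepsilon=0$. The Hankel operator of a kernel $h$ on $\mathcal L_2(0,\infty)$ is $(H_hw)(t)=\int_0^\infty h(t+\tau)w(\tau)\,d\tau$. Its norm is at most $\int_0^\infty\|h(t)\|dt$, and its singular values are $s_1(H_h)\ge s_2(H_h)\ge\cdots$. We use two classical inequalities.

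- *Markov* [3]: a polynomial $P$ of degree at most $d$ satisfies $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. Testing with unit vectors extends this to matrix polynomials.
- *Hilbert* [7]: $\int_0^\infty\!\int_0^\infty\frac{|a(t)||b(\tau)|}{t+\tau}\,dt\,d\tau\le\pi\|a\|_2\|b\|_2$.

## 2 Problem setting

The gain of an LSS is $\|\Sigma\|=\sup_\sigma\sup_{u\neq0}\|y\|_2/\|u\|_2$. For two LSS driven by the same $u$ and $\sigma$, let $\Sigma-\widetilde\Sigma$ be the block diagonal LSS with output $y-\tilde y$. The best achievable error is

$$\mathcal E_r=\inf\bigl\{\|\Sigma-\widetilde\Sigma\| : \widetilde\Sigma\text{ has the form (1) and order at most }r\bigr\}.$$

The competitors need not arise by projection, and their switching may have full rank.

**Assumption 2.1.** The LSS is exponentially stable under arbitrary switching. That is, for $u=0$ all solutions satisfy $\|x(t)\|\le a\,\mathrm e^{-a't}\|x(0)\|$ with $a,a'>0$ independent of $\sigma$.

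No common quadratic Lyapunov function is required. We also need a quantitative form of reachability and observability.

**Definition 2.2.** A state has *cost at most $\mu$* if it is a finite sum of states reached from zero, under any switching signals, by inputs whose $\mathcal L_2$ norms sum to at most $\mu$. A row vector has *cost at most $\mu$* if it is a finite sum of functionals $x_0\mapsto\int_0^{t_f}v^Ty\,dt$ in which the norms $\|v\|_2$ sum to at most $\mu$. Here $y$ is the output for $x(0)=x_0$, $u=0$ and a switching signal that may vary between the summands.

An LSS is *minimal* if it is span-reachable and observable, that is, if all states and rows have finite cost. Removing the unreachable and unobservable parts makes any LSS minimal without changing its input-output map [11, Section 2].

## 3 Envelope system and error bound

We recall the construction of [14]. Factor $A_1-A_i=S_iM_iT_i^T$, where $M_i$ is nonsingular and $S_i,T_i$ have full column rank. The envelope system is the LTI system $\Sigma_E=(A_1,B_E,C_E)$ with

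$$B_E=[B_1,\ B_1-B_2,\dots,B_1-B_\ell,\ S_2,\dots,S_\ell]\in\mathbb R^{n\times m_E},$$

$$C_E^T=[C_1^T,\ (C_1-C_2)^T,\dots,(C_1-C_\ell)^T,\ T_2,\dots,T_\ell]\in\mathbb R^{n\times p_E}.$$

The modes are recovered as

$$A_i=A_1+B_EK_iC_E,\qquad B_i=B_EJ_i,\qquad C_i=J_i'C_E.\tag{2}$$

Here $K_1=0$, and for $i\ge2$ the only nonzero block of $K_i$ is $-M_i$. The matrices $J_i,J_i'$ have the block $I$ in position $1$ and, for $i\ge2$, the block $-I$ in position $i$. Hence $\|J_i\|,\|J_i'\|\le\sqrt2$.

A reduced envelope system $\widetilde\Sigma_E=(\tilde A_E,\tilde B_E,\tilde C_E)$ defines a reduced LSS $\widetilde\Sigma$ by the same formulas. Equivalently, its input and output are coupled by $\tilde u_E=K_\sigma\tilde y_E+J_\sigma u$, and $\tilde y=J'_\sigma\tilde y_E$.

Let $\Sigma^+$ be the LSS with modes $(A_i,B_E,C_E)$. Its gain is finite under Assumption 2.1. Fix

$$\kappa\ge\max_i\|M_i\|,\qquad\gamma\ge\|\Sigma^+\|,\qquad\eta=1+\kappa\gamma .$$

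The next result uses a standard feedback perturbation argument. Related bounds appear in [13] for coupled LTI systems and in [2] for Lur'e systems.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\tilde A_E$ be Hurwitz, and put $\delta=\|\Sigma_E-\widetilde\Sigma_E\|_{\mathcal H_\infty}$.*

*(i) For all $\sigma$ and $u$, on every finite horizon, $\|y-\tilde y\|_2\le\sqrt2\,\eta\,\delta\,\|\tilde u_E\|_2$.*

*(ii) If $\kappa\eta\delta<1$, then $\widetilde\Sigma$ is exponentially stable under arbitrary switching and*

$$\|\Sigma-\widetilde\Sigma\|\le\frac{2\eta^2\delta}{1-\kappa\eta\delta}.$$

*Proof.* Fix $\sigma$ and a finite horizon. Let $G,\tilde G,G^+$ be the input-output operators of $\Sigma_E,\widetilde\Sigma_E,\Sigma^+$, and let $K$ be multiplication by $K_\sigma$. Variation of constants gives $G^+=G+GKG^+=G+G^+KG$. Thus $(I-GK)^{-1}=I+G^+K$ and $(I-KG)^{-1}=I+KG^+$ have norm at most $\eta$. With $d=(\tilde G-G)\tilde u_E$ and $y_E=C_Ex$ we have

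$$(I-GK)(\tilde y_E-y_E)=d,\qquad(I-KG)\tilde u_E=J_\sigma u+Kd .$$

The first identity proves (i). The second gives $(1-\kappa\eta\delta)\|\tilde u_E\|_2\le\sqrt2\eta\|u\|_2$ and hence the bound in (ii).

For stability, take $u=0$ and $\tilde x(0)=x_0$. The second identity then holds with $\tilde C_E\mathrm e^{\tilde A_Et}x_0$ added to $d$, so $\|\tilde u_E\|_2$ is bounded by a multiple of $\|x_0\|$. Since $\tilde A_E$ is Hurwitz, $\sup_t\|\tilde x(t)\|$ and $\|\tilde x\|_2$ are at most $a\|x_0\|$, with $a$ independent of $\sigma$ and the horizon. Shifting time gives $\|\tilde x(t)\|\le a\|\tilde x(\tau)\|$ for $\tau\le t$. Squaring and integrating over $\tau$ yields $t\|\tilde x(t)\|^2\le a^4\|x_0\|^2$. The norm of the state is therefore at least halved over every interval of length $4a^4$. ∎

**Remark 3.2.** The error bound in [14] assumes $\kappa\|\Sigma_E\|_{\mathcal H_\infty}<1$, with $A_1$ Hurwitz and $\kappa=\max_i\|M_i\|$. It is statement (i) with $\eta$ replaced by $(1-\kappa\|\Sigma_E\|_{\mathcal H_\infty})^{-1}$. In that case we may take $\gamma=\|\Sigma_E\|_{\mathcal H_\infty}/(1-\kappa\|\Sigma_E\|_{\mathcal H_\infty})$, which gives exactly this constant. The stability argument above, with $\widetilde\Sigma_E=\Sigma_E$, shows that Assumption 2.1 then holds. Thus Theorem 3.1 contains the bound of [14]. ◇

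## 4 Near-optimality

Put $\bar A=\frac1\ell\sum_iA_i$, $N=\bar A-A_1$, $\hat B=[B_1,\dots,B_\ell]$ and $\hat C^T=[C_1^T,\dots,C_\ell^T]$.

**Assumption 4.1.** The LSS is minimal and satisfies the range condition

$$\operatorname{range}[\hat B,\ N]=\operatorname{range}B_E,\qquad\operatorname{range}[\hat C^T,\ N^T]=\operatorname{range}C_E^T .$$

Since $N=-\frac1\ell\sum_{i\ge2}S_iM_iT_i^T$, the range condition holds in each of the following cases:

- there are two modes;
- $[S_2,\dots,S_\ell]$ and $[T_2,\dots,T_\ell]$ have full column rank;
- all $A_1-A_i$ are symmetric positive semidefinite.

A single system has only finitely many reduced orders, so we must specify what the constants depend on. Let $g(z)=C_E\mathrm e^{A_1z}B_E$. As $A_1$ is Hurwitz, there are $\Gamma,\alpha>0$ and $\nu,\vartheta\in(0,1]$ with

$$\|g(z)\|\le\omega(|z|)\quad\text{for }|\arg z|\le\vartheta,\qquad\omega(t)=\Gamma t^{\nu-1}\mathrm e^{-\alpha t}.\tag{3}$$

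The function $\omega$ is decreasing and integrable. Next let $R_0=(I-\bar A)^{-1}$, which exists by Lemma 4.4(c) below. By the range condition there are matrices $W,W',b,c$ such that

$$\begin{aligned}B_E&=\hat BW+NR_0B_\star,&B_\star&:=\hat BW+b,\\ C_E&=W'\hat C+C_\star R_0N,&C_\star&:=W'\hat C+c.\end{aligned}\tag{4}$$

Let $\mu$ bound $\|W\|$, $\|W'\|$ and the costs of the columns of $b$ and the rows of $c$. Minimality allows $\mu<\infty$. We call

$$(\ell,\ m_E,\ p_E,\ \kappa,\ \gamma,\ \Gamma,\ \alpha,\ \nu,\ \vartheta,\ \mu)$$

the *data*. The symbol $\lesssim$ means inequality up to a factor that depends only on the data. Neither $n$ nor the norms of $A_i$, $B_E$, $C_E$ are among the data.

Let $s_k=s_k(H_g)$ be the Hankel singular values of $\Sigma_E$, and let $\Delta_r=\sum_{k>r}s_k$. The balanced truncation of $\Sigma_E$ that keeps the values larger than $s_{r+1}$ has order at most $r$, is asymptotically stable, and has $\mathcal H_\infty$ error at most $2\Delta_r$ [1, 5]. Let $\widetilde\Sigma_r^{\rm BT}$ be the LSS that it defines through (2).

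**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold. There is a constant $\mathcal K$, depending only on the data, such that for every $r\ge0$*

$$\mathcal K^{-1}\mathcal E_r\le\Delta_r\le\mathcal K\,\mathcal E_r\,\Lambda(\mathcal E_r)^8.\tag{5}$$

*If $\mathcal E_r\le1/\mathcal K$, then $\widetilde\Sigma_r^{\rm BT}$ is exponentially stable under arbitrary switching and*

$$\|\Sigma-\widetilde\Sigma_r^{\rm BT}\|\le\mathcal K\,\mathcal E_r\,\Lambda(\mathcal E_r)^8.\tag{6}$$

**Remark 4.3.** By (5), $\log\Delta_r/\log\mathcal E_r\to1$ as $\Delta_r\downarrow0$, uniformly over systems with the same data. No method that produces models of the form (1) can therefore achieve a better exponent of convergence. Minimality cannot simply be dropped: if all $B_i$ vanish, then $\mathcal E_0=0$, whereas $g$ need not vanish. ◇

The difficulty is the second inequality in (5). A competitor has no ports corresponding to $S_i$ and $T_i$, and we have no bounds on its matrices. We will extract from it an LTI model of the same order that approximates a twice smoothed version of $g$, with an error that is Lipschitz at $t=0$. Hilbert's inequality then lets us undo the smoothing at a logarithmic cost.

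### 4.1 A dissipation inequality

A *weight* is a finitely supported function $q:(0,\infty)\to\mathbb C$. We set

$$\|q\|=\sum_t|q(t)|,\qquad\psi_q(\zeta)=\sum_tq(t)\,\frac{\mathrm e^{t\zeta}-1}{t}.$$

For $q\ge0$, one may think of $\bar A+\psi_q(A_1)$ as rapid switching through all modes, interrupted at rate $q(t)/t$ by stays of length $t$ in the first mode. The following lemma shows that such mixtures inherit a gain bound. It uses the available storage of Willems [15]; see [8] for storage functions of switched systems.

**Lemma 4.4.** *For any LSS $(A_i,B_i,C_i)$ with gain at most $\varepsilon$, there are a subspace $\mathcal X$, invariant under all $A_i$ and containing the ranges of all $B_i$, and a seminorm $|\cdot|_*$ on $\mathcal X$ with the following properties.*

*(a) For $x\in\mathcal X$ and $t\ge0$ we have $|\mathrm e^{A_it}x|_*\le|x|_*$. If a state $b'$ and a row $c'$ have cost at most $\mu$, then $b'\in\mathcal X$, $|b'|_*\le\varepsilon\mu$ and $|c'x|\le\mu|x|_*$.*

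*(b) Let $\lambda$ be a probability vector, $q\ge0$, and $L=\sum_i\lambda_iA_i+\psi_q(A_1)$. If $x,b'\in\mathcal X$ and $(I-L)x=b'+\sum_i\lambda_iB_iu_i$, then*

$$|x|_*^2+\sum_i\lambda_i\|C_ix\|^2\le|b'|_*^2+\varepsilon^2\sum_i\lambda_i\|u_i\|^2 .$$

*(c) If the LSS is minimal, then $\mathrm e^{A_it}$ is bounded for $t\ge0$, and every matrix $I-L$ as in (b) is nonsingular.*

*Proof.* Define

$$\mathcal V(x_0)=\sup_{t_f,\sigma,u}\int_0^{t_f}\bigl(\|y\|^2-\varepsilon^2\|u\|^2\bigr)dt,\qquad x(0)=x_0 .$$

This is a nonnegative supremum of convex functions of $x_0$. The gain bound and causality give $\mathcal V(0)=0$, and linearity gives $\mathcal V(ax_0)=a^2\mathcal V(x_0)$ for $a\ne0$. Hence $\mathcal X=\{\mathcal V<\infty\}$ is a subspace, and $|\cdot|_*=\sqrt{\mathcal V}$ is a seminorm on it. Concatenating signals shows that along every trajectory

$$\mathcal V(x(t))+\int_0^t\bigl(\|y\|^2-\varepsilon^2\|u\|^2\bigr)d\tau\le\mathcal V(x(0)).\tag{7}$$

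Trajectories starting in $\mathcal X$ thus remain there, and differentiation gives $A_ix+B_iu\in\mathcal X$ for $x\in\mathcal X$. Statement (a) follows from (7) and the triangle and Cauchy–Schwarz inequalities.

For (b), let the linear functional $\xi$ be a subgradient at $x$ of the finite convex function $\mathcal V|_{\mathcal X}$. Apply (7) with $x(0)=x$, constant mode $i$ and constant input $u_i$. Using $\xi(x(t)-x)\le\mathcal V(x(t))-\mathcal V(x)$, dividing by $t$ and letting $t\downarrow0$, we get

$$\xi(A_ix+B_iu_i)\le\varepsilon^2\|u_i\|^2-\|C_ix\|^2 .$$

Also $\xi(\mathrm e^{A_1t}x-x)\le\mathcal V(\mathrm e^{A_1t}x)-\mathcal V(x)\le0$. Consequently

$$\mathcal V(x)-\mathcal V(b')\le\xi(x-b')=\xi\Bigl(Lx+\sum_i\lambda_iB_iu_i\Bigr)\le\sum_i\lambda_i\bigl(\varepsilon^2\|u_i\|^2-\|C_ix\|^2\bigr).$$

For a minimal system, (a) shows that $\mathcal X$ is the whole space and $|\cdot|_*$ is a norm. Then (c) follows from (a) and from (b) with $b'=0$ and $u_i=0$. ∎

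Whenever $I-L$ is nonsingular, it maps $\mathcal X$ onto itself, so the solution $x$ in (b) automatically lies in $\mathcal X$.

### 4.2 Recovering the ports of the envelope system

Let $\mathcal M$ be the Banach algebra of transforms $\phi(\zeta)=\int_{[0,\infty)}\mathrm e^{\tau\zeta}\,d\mathsf m(\tau)$ of finite measures, normed by total variation. If $\mathrm e^{At}$ is bounded, then $\phi\mapsto\phi(A)=\int\mathrm e^{A\tau}d\mathsf m(\tau)$ is an algebra homomorphism. It maps $1/(1-\zeta)$, which has norm one, to $(I-A)^{-1}$. We have

$$\frac{\mathrm e^{t\zeta}-1}{1-\zeta}=\Bigl(\frac1{1-\zeta}-1\Bigr)\int_0^t\mathrm e^{\tau\zeta}d\tau,\qquad\text{so}\qquad\Bigl\|\frac{\mathrm e^{t\zeta}-1}{1-\zeta}\Bigr\|_{\mathcal M}\le2t.\tag{8}$$

Put $\phi_q=1-\psi_q/(1-\zeta)$. For complex weights with $\|q\|\le\frac14$, (8) and a Neumann series give

$$\|\phi_q-1\|_{\mathcal M}\le2\|q\|,\qquad\|1/\phi_q-1\|_{\mathcal M}\le4\|q\|.\tag{9}$$

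Define

$$F_q=(I-A_1-\psi_q(A_1))^{-1}=(I-A_1)^{-1}\phi_q(A_1)^{-1},\qquad R_q=(I-\bar A-\psi_q(A_1))^{-1}.$$

The first inverse exists for $\|q\|\le\frac14$ by (9), and the second for $q\ge0$ by Lemma 4.4(c). When both exist,

$$R_q=F_q+F_qNR_q=F_q+R_qNF_q.\tag{10}$$

**Lemma 4.5.** *Under Assumptions 2.1 and 4.1 there is $\rho\in(0,\frac1{20}]$, depending only on the data, such that the following holds for all $q,q'$ in $\mathcal Q=\{q\ge0:\|q\|\le\rho\}$.*

*(a) The function $\theta\mapsto C_\star R_{(1-\theta)q+\theta q'}B_\star$ extends holomorphically from $[0,1]$ to $|\theta|<2$, with norm $\lesssim1$.*

*(b) There are matrices $U_q,V_q$ with $\|U_q-I\|,\|V_q-I\|\le\frac12$ and*

$$R_qB_\star-F_qb=F_qB_EU_q,\qquad C_\star R_q-cF_q=V_qC_EF_q .$$

*Proof.* Let $\mathcal B=[B_E,\ B_\star]$ and $\mathcal C^T=[C_E^T,\ C_\star^T]$. We first show

$$\|\mathcal CR_0\mathcal B\|\lesssim1,\qquad\sup_{t\ge0}\|\mathcal CF_0\mathrm e^{A_1t}\mathcal B\|\lesssim1.\tag{11}$$

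Apply Lemma 4.4 to $\Sigma^+$ with $\varepsilon=\gamma$. By (2), costs in $\Sigma^+$ are at most $\sqrt2$ times costs in $\Sigma$. Each column of $\mathcal B$ therefore has the form $b'+B_Ew$, and each row of $\mathcal C$ the form $c'+v^TC_E$, where $\|w\|$, $\|v\|$ and the costs of $b',c'$ are $\lesssim1$.

Parts (a) and (b) of Lemma 4.4, with $\lambda_i=1/\ell$ and $q=0$, give the first bound in (11). With $\lambda=(1,0,\dots,0)$ they bound $(c'+v^TC_E)F_0\mathrm e^{A_1t}b'$ and $c'\mathrm e^{A_1t}F_0B_Ew$. The remaining term involves $C_EF_0\mathrm e^{A_1t}B_E=\int_0^\infty\mathrm e^{-\tau}g(t+\tau)d\tau$, whose norm is at most $\int_0^\infty\omega$. This proves (11).

Let $Z(q)=\mathcal CF_q\mathcal B$. By (9) and (11), $\|Z(0)\|\lesssim1$ and $\|Z(q)-Z(0)\|\lesssim\|q\|$ for complex weights with $\|q\|\le\frac14$. Put $\bar K=\frac1\ell\sum_iK_i$ and $\hat K=\operatorname{blkdiag}(\bar K,0)$, so that $N=B_E\bar KC_E=\mathcal B\hat K\mathcal C$. For nonnegative such weights, (10) shows that $\Phi(q)=\mathcal CR_q\mathcal B$ satisfies

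$$(I-Z(q)\hat K)\Phi(q)=Z(q),\qquad(I-Z(q)\hat K)^{-1}=I+\Phi(q)\hat K .$$

At $q=0$ this inverse has norm $\lesssim1$ by (11). A Neumann series now gives $\rho\le\frac1{20}$, depending only on the data, such that $(I-Z(q)\hat K)^{-1}Z(q)$ extends $\Phi$ to all complex weights with $\|q\|\le5\rho$, and

$$\|\Phi(q)-\Phi(0)\|\le\frac1{2(1+\kappa)}\tag{12}$$

for these weights. Since $\|(1-\theta)q+\theta q'\|\le5\rho$ for $|\theta|<2$, part (a) follows.

By (10) and (4),

$$R_qB_\star-F_qb=F_q(\hat BW+NR_qB_\star)=F_q\bigl(B_E+N(R_q-R_0)B_\star\bigr).$$

We may thus take $U_q=I+\bar KC_E(R_q-R_0)B_\star$ and, symmetrically, $V_q=I+C_\star(R_q-R_0)B_E\bar K$. The norm bounds follow from (12). ∎

### 4.3 From a switched competitor to a time-invariant one

We need a weight at which the error is insensitive to changes of the weight. For a scalar error this is the role of Ekeland's variational principle [4]. Our error is a matrix, and we treat all its entries at once by nearly maximizing a determinant.

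**Proposition 4.6.** *Let Assumptions 2.1 and 4.1 hold. Suppose $\widetilde\Sigma$ has order at most $r$ and $\|\Sigma-\widetilde\Sigma\|\le\varepsilon$, where $\varepsilon>0$. Then there are $q\in\mathcal Q$ and an LTI system $(\tilde A_1,\tilde X,\tilde Y)$ of order at most $r$, with $\mathrm e^{\tilde A_1t}$ bounded, such that*

$$f(t)=V_qC_EF_q^2\mathrm e^{A_1t}B_EU_q-\tilde Y\mathrm e^{\tilde A_1t}\tilde X$$

*satisfies, for all $t\ge0$,*

$$\|f(t)\|\lesssim\varepsilon,\qquad\|f(t)-f(0)\|\lesssim(r+\Lambda(\varepsilon))^2\,\varepsilon\,t .$$

*Proof. Step 1: bounds for all weights.* We may assume that $\widetilde\Sigma$ is minimal. Its gain is finite, so Lemma 4.4(c) applies to it. We mark its matrices by tildes and those of $\Sigma-\widetilde\Sigma$ by bold letters. In particular, $\mathbf R_q=\operatorname{blkdiag}(R_q,\tilde R_q)$ and $\mathbf F_q=\operatorname{blkdiag}(F_q,\tilde F_q)$ exist for $q\in\mathcal Q$.

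Apply to $\Sigma-\widetilde\Sigma$ the signals that represent $b$ and $c$ in Definition 2.2. This gives $\mathbf b=[b^T,\ \tilde b^T]^T$ and $\mathbf c=[c,\ -\tilde c]$, whose columns and rows have cost at most $\mu$. Put $\mathbf B_\star=\hat{\mathbf B}W+\mathbf b$ and $\mathbf C_\star=W'\hat{\mathbf C}+\mathbf c$.

We use the seminorm of Lemma 4.4 for $\Sigma-\widetilde\Sigma$. For matrices, let $|X|_*$ be the largest seminorm of a column of $X$. Let $|Y|^*$ be the least constant such that $|ax|\le|Y|^*|x|_*$ for all rows $a$ of $Y$ and all $x\in\mathcal X$. Lemma 4.4(a) and (b), with $\lambda_i=1/\ell$, give for every $q\in\mathcal Q$

$$|\mathbf b|_*+|\mathbf R_q\mathbf B_\star|_*\lesssim\varepsilon,\qquad|\mathbf c|^*+|\mathbf C_\star\mathbf R_q|^*\lesssim1,\qquad\|\mathbf C_\star\mathbf R_q\mathbf B_\star\|\lesssim\varepsilon.\tag{13}$$

*Step 2: choice of the weight.* The function $d(q)=\det(\tilde R_q^{-1})$ does not vanish on $\mathcal Q$. It is bounded there, because $(\mathrm e^{\tilde A_1t}-I)/t$ is bounded for $t>0$. Fix $q\in\mathcal Q$ with

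$$|d(q)|\ge\tfrac12\sup_{\mathcal Q}|d| .$$

For $q'\in\mathcal Q$ let $q_\theta=(1-\theta)q+\theta q'$, and write

$$E(\theta)=\mathbf C_\star\mathbf R_{q_\theta}\mathbf B_\star=\Psi(\theta)-\widetilde\Psi(\theta),$$

where $\Psi$ and $\widetilde\Psi$ are the contributions of $\Sigma$ and $\widetilde\Sigma$. The polynomial $a(\theta)=d(q_\theta)/d(q)$ has degree at most $r$, with $a(0)=1$ and $|a|\le2$ on $[0,1]$. By Cramer's rule, $a\widetilde\Psi$ is a matrix polynomial of degree at most $r$.

Let $\Psi_j$ be the Taylor polynomial of $\Psi$ at $0$ of degree $j=\lceil2\Lambda(\varepsilon)\rceil$. Lemma 4.5(a) and Cauchy's estimate give $\|\Psi-\Psi_j\|\lesssim2^{-j}\le\varepsilon$ on $[0,1]$. By (13), the polynomial $P=a(\Psi_j-\widetilde\Psi)$, of degree at most $r+j$, has norm $\lesssim\varepsilon$ on $[0,1]$. Markov's inequality for $P$ and $a$ yields

$$\|E'(0)\|=\|P'(0)-a'(0)P(0)\|\lesssim(r+j)^2\varepsilon .$$

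On the other hand, $E'(0)=\mathbf C_\star\mathbf R_q(\psi_{q'}-\psi_q)(\mathbf A_1)\mathbf R_q\mathbf B_\star$. Take first the weight $q'$ with mass $\rho$ at a single point $t$, then $q'=0$, and subtract. Since $q$ does not depend on $q'$, we obtain for all $t>0$

$$\|\mathbf C_\star\mathbf R_q(\mathrm e^{\mathbf A_1t}-I)\mathbf R_q\mathbf B_\star\|\lesssim(r+\Lambda(\varepsilon))^2\varepsilon t.\tag{14}$$

*Step 3: the LTI model.* Put

$$\mathbf X=\mathbf R_q\mathbf B_\star-\mathbf F_q\mathbf b,\qquad\mathbf Y=\mathbf C_\star\mathbf R_q-\mathbf c\mathbf F_q,\qquad f(t)=\mathbf Y\mathrm e^{\mathbf A_1t}\mathbf X .$$

By Lemma 4.5(b) and the block structure, $f$ has the asserted form. For transforms $\phi$ of real measures, Lemma 4.4(a) gives $|\phi(\mathbf A_1)x|_*\le\|\phi\|_{\mathcal M}|x|_*$. Hence (8) and (9) imply

$$|\mathbf F_qx|_*\le2|x|_*,\qquad|(\mathrm e^{\mathbf A_1t}-I)\mathbf F_qx|_*\le4t|x|_*.\tag{15}$$

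Together with (13) this gives $|\mathbf X|_*\lesssim\varepsilon$ and $|\mathbf Y|^*\lesssim1$, so $\|f(t)\|\lesssim\varepsilon$.

Finally, expand $f(t)-f(0)=\mathbf Y(\mathrm e^{\mathbf A_1t}-I)\mathbf X$ into four terms. One is bounded by (14). In each of the others, a factor $\mathbf F_q$ stands next to $\mathrm e^{\mathbf A_1t}-I$ and commutes with it. These three terms are $\lesssim\varepsilon t$ by (13) and (15). ∎

### 4.4 Removing the smoothing

**Lemma 4.7.** *Let $h$ be the $p_E\times m_E$ impulse response of an asymptotically stable LTI system, with $\|h(z)\|\le9\omega(|z|)$ for $|\arg z|\le\vartheta$. Let $\tilde h(t)=Y\mathrm e^{\tilde At}X$, where $\tilde A$ has order at most $r$ and $\mathrm e^{\tilde At}$ is bounded. Suppose that $h-\tilde h=f-2f'+f''$, where $f'$ and $f''$ are bounded, and that for some $\delta>0$*

$$\|f(t)\|\le\delta,\qquad\|f(t)-f(0)\|\le\delta t\qquad(t\ge0).$$

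*Then $s_{r+1}(H_h)\lesssim\delta\Lambda(\delta)^2$.*

*Proof.* We may assume $s:=s_{r+1}(H_h)>\delta$. The singular functions for nonzero singular values are exponentially decaying exponential polynomials. In the span of the first $r+1$ right singular functions, choose $w$ with $\|w\|_2=1$ and $\int_0^\infty\mathrm e^{\tilde A\tau}Xw(\tau)d\tau=0$. This imposes at most $r$ linear conditions. Put $v=H_hw/\|H_hw\|_2$ and $\varphi=w*v^T$, where $*$ is convolution on $[0,\infty)$.

By the choice of $w$, we have $\int_0^\infty\operatorname{tr}(\tilde h\varphi)dt=0$. Integrating by parts and using $\varphi(0)=0$ gives

$$\begin{aligned}s&\le\langle v,H_hw\rangle=\int_0^\infty\operatorname{tr}\bigl((h-\tilde h)\varphi\bigr)dt\\&=\int_0^\infty\operatorname{tr}\bigl(f\varphi+2f\varphi'+(f-f(0))\varphi''\bigr)dt\ \lesssim\ \delta\int_0^\infty\bigl(\|\varphi\|+\|\varphi'\|+t\|\varphi''\|\bigr)dt.\end{aligned}\tag{16}$$

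Let $D=t\frac d{dt}+\frac12$. The kernel of $D^jH_h$ is the $j$th derivative at $\zeta=0$ of $\mathrm e^{\zeta/2}h(\mathrm e^\zeta t+\tau)$. For $|\zeta|\le\vartheta$, the point $\mathrm e^\zeta t+\tau$ lies in the sector and has modulus at least $\max(t/\mathrm e,\tau)\ge(t+\tau)/4$. By Cauchy's estimate, the kernel has norm at most $18\,j!\,\vartheta^{-j}\omega((t+\tau)/4)$.

The kernel of $t^jH_h$ has norm at most $9(t+\tau)^j\omega(t+\tau)$, and $\int_0^\infty t^j\omega\,dt\le\Gamma j!\,\alpha^{-j-\nu}$ for $j\ge1$. Thus, if $\Xi$ is either $D$ or multiplication by $t$,

$$\|\Xi^jH_h\|^{1/j}\lesssim j\qquad(j\ge1).$$

The same holds for $H_h^*=H_{h^T}$. Now $v$ and $w$ are images, under $H_h$ and $H_h^*$ respectively, of functions of norm at most $1/s<1/\delta$. For $j=\lceil2\Lambda(\delta)\rceil\ge2$ it follows that

$$\|\Xi^jv\|_2^{1/j}+\|\Xi^jw\|_2^{1/j}\lesssim j\,\delta^{-1/j}\lesssim\Lambda(\delta).$$

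On decaying exponential polynomials, $\Xi$ is symmetric or skew-symmetric. Hence $\|\Xi^iv\|_2^2\le\|\Xi^{i-1}v\|_2\|\Xi^{i+1}v\|_2$. Since $\|v\|_2=1$, the sequence $\|\Xi^iv\|_2^{1/i}$ is nondecreasing, and likewise for $w$. Therefore

$$\|\Xi^iv\|_2+\|\Xi^iw\|_2\lesssim\Lambda(\delta)^i\qquad(i=1,2).\tag{17}$$

From $\varphi(t)=t\int_0^1w(t\theta)\,v(t(1-\theta))^Td\theta$ we obtain

$$\begin{aligned}t\varphi&=(tw)*v^T+w*(tv)^T,\\ t\varphi'&=(Dw)*v^T+w*(Dv)^T,\\ t^2\varphi''+t\varphi'&=(D^2w)*v^T+2(Dw)*(Dv)^T+w*(D^2v)^T.\end{aligned}$$

Hilbert's inequality gives $\int_0^\infty t^{-1}\|(a_1*a_2^T)(t)\|dt\le\pi\|a_1\|_2\|a_2\|_2$. By (17), the last integral in (16) is therefore $\lesssim\Lambda(\delta)^2$. ∎

*Proof of Theorem 4.2.* Let $\varepsilon>\mathcal E_r$ and $\Lambda=\Lambda(\varepsilon)$. Take $q$ and $f$ from Proposition 4.6. Then $f-2f'+f''=h-\tilde h$ with

$$h(t)=V_qC_E\,\phi_q(A_1)^{-2}\mathrm e^{A_1t}B_EU_q,\qquad\tilde h(t)=\tilde Y(I-\tilde A_1)^2\mathrm e^{\tilde A_1t}\tilde X .$$

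By (9), $\phi_q^{-2}$ and $\phi_q^2$ are transforms of measures $\mathsf m_-$ and $\mathsf m_+$ of total variation at most $4$ and $9/4$, respectively. In terms of these measures,

$$h(z)=V_q\int g(z+\tau)\,d\mathsf m_-(\tau)\,U_q,\qquad g(t)=V_q^{-1}\int h(t+\tau)\,d\mathsf m_+(\tau)\,U_q^{-1}.$$

The first formula and (3) give $\|h(z)\|\le9\omega(|z|)$ in the sector. The second gives $H_g=V_q^{-1}\mathcal TH_hU_q^{-1}$, where $\mathcal Tv=\int v(\cdot+\tau)\,d\mathsf m_+(\tau)$ has norm at most $9/4$. Thus $s_{r+1}\le9\,s_{r+1}(H_h)$. Lemma 4.7 applies with some $\delta$ such that $\varepsilon\le\delta\lesssim(r+\Lambda)^2\varepsilon$, and it yields

$$s_{r+1}\lesssim(r+\Lambda)^2\Lambda^2\varepsilon.\tag{18}$$

By Lemma A.1 there is an integer $k_0\lesssim\Lambda^2$ with $\Delta_{k_0}\le\varepsilon$. If $r\ge k_0$, then $\Delta_r\le\varepsilon$. Otherwise (18) gives

$$\Delta_r\le k_0s_{r+1}+\varepsilon\lesssim\Lambda^8\varepsilon .$$

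Letting $\varepsilon\downarrow\mathcal E_r$ proves the second inequality in (5).

If $4\kappa\eta\Delta_r\le1$, Theorem 3.1(ii) shows that $\widetilde\Sigma_r^{\rm BT}$ is exponentially stable under arbitrary switching and

$$\mathcal E_r\le\|\Sigma-\widetilde\Sigma_r^{\rm BT}\|\le8\eta^2\Delta_r.\tag{19}$$

Otherwise the zero model gives $\mathcal E_r\le\|\Sigma\|\le2\gamma\le8\gamma\kappa\eta\Delta_r$. This proves the first inequality in (5).

Finally, $\varepsilon\Lambda(\varepsilon)^8\to0$ as $\varepsilon\downarrow0$. The second inequality in (5) therefore ensures $4\kappa\eta\Delta_r\le1$ whenever $\mathcal E_r$ is below a threshold that depends only on the data. After enlarging $\mathcal K$, (19) gives (6). ∎

## 5 A switched heat equation

**Example 5.1.** We discretize Example 1.1 by linear finite elements on a uniform mesh with $n$ nodes. Let $x$ be the coordinate vector of a finite element function $z$ in an $\mathcal L_2$-orthonormal basis. The matrices $A_i$ are symmetric, and

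$$-x^TA_ix=\int_0^1(z')^2d\xi+k_iz(1)^2,\qquad B^Tx=z(0),\qquad Cx=\int_0^1z\,d\xi .$$

With $S^Tx=z(1)$ and $\kappa=k_2-k_1$, we have $A_1-A_2=\kappa SS^T$, $B_E=[B,0,S]$ and $C_E^T=[C^T,0,S]$. The norms $\|A_1\|$ and $\|A_1-A_2\|$ grow like $n^2$ and $n$.

The vector $(-A_1)^{-1}S$ represents the constant function $1/k_1$. Hence

$$\kappa\|\Sigma_E\|_{\mathcal H_\infty}\ge\kappa S^T(-A_1)^{-1}S=(k_2-k_1)/k_1,$$

and this lower bound is unchanged if the factors of $A_1-A_2$ are rescaled. The small-gain condition of [14] therefore fails for $k_2\ge2k_1$. In contrast, our assumptions hold for all $0<k_1<k_2$, with data independent of $n$.

*Stability and gain.* We have $A_2\le A_1\le-\lambda_0I$ with $\lambda_0>0$ independent of $n$, which gives Assumption 2.1. The inequality $\max|z|^2\le2\|z\|_2\|z\|_{H^1}+\|z\|_2^2$ shows that $a\in\{B,C^T,S\}$ satisfies

$$|a^Tx|^2\le\mathrm{const}\cdot\|x\|\,\|(-A_1)^{1/2}x\|\tag{20}$$

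uniformly in $n$. Integrating $\frac d{dt}\|x\|^2$ along $\Sigma^+$ gives $\|\Sigma^+\|\le\|C_E(-A_1)^{-1/2}\|\,\|(-A_1)^{-1/2}B_E\|$, which is uniformly bounded by (20).

*Sector bound.* For $t=\operatorname{Re}\zeta>0$, (20) and the spectral theorem give $\|a^T\mathrm e^{A_1\zeta/2}\|\le\mathrm{const}\cdot t^{-1/4}\mathrm e^{-\lambda_0t/4}$. Thus (3) holds uniformly with $\nu=\frac12$ and $\vartheta=1$.

*Minimality.* In the nodal basis, the eigenvalue equation of $-A_1$ is a three-term recurrence with nonzero off-diagonal coefficients. No eigenfunction therefore vanishes at an endpoint. Testing the equation for the eigenvalue $\lambda$ with the constant $1$ gives $\lambda\int z=k_1z(1)\ne0$. So the first mode is controllable and observable. Since $\ell=2$, Assumption 4.1 holds.

*Costs.* The state $x_0=\int_0^1\mathrm e^{A_1t}B\,dt$ and the row $c_0=\int_0^1C\mathrm e^{A_1t}dt$ have cost at most one. The numbers $S^TR_0x_0$ and $c_0R_0S$ converge to their counterparts for the heat equation, which are positive by the maximum principle. For large $n$, the first line of (4) is solved by

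$$\hat BW=[B,0,0],\qquad b=-\frac{x_0}{S^TR_0x_0}\,\bigl[S^TR_0B,\ 0,\ 2/\kappa\bigr],$$

and the second line symmetrically with $c_0$. As $|S^TR_0B|,|CR_0S|\le\gamma$ by Lemma 4.4(b), $\mu$ is uniformly bounded.

Theorem 4.2 thus holds with one constant $\mathcal K=\mathcal K(k_1,k_2)$ for all $r$ and all sufficiently fine meshes.

## 6 Summary

For time-dependent switching, we have turned the error bound of Schulze and Unger into a two-sided estimate. The gains are the following.

- Exponential stability under arbitrary switching replaces the small-gain condition. For small envelope errors, the bound is a priori and the reduced system is stable.
- For minimal systems satisfying the range condition, and once the optimal error is small, balanced truncation of the envelope system is optimal among all LSS of the same order, up to a constant and a power of a logarithm.
- The constant depends only on the data listed in Section 4, which are mesh independent in Example 5.1.

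The results also have limitations.

- We do not claim that the exponent $8$ is sharp, and $\mathcal K$ is not meant for numerical certification. The explicit bound is that of Theorem 3.1, which needs an estimate of $\|\Sigma^+\|$.
- The constant deteriorates as $\vartheta\to0$, so we obtain no uniform statement for discretized wave or transport equations.
- The lower bound uses arbitrarily fast switching and concerns competitors without state jumps.

We do not know whether the range condition can be removed for three or more modes.

## A Decay of the Hankel singular values

Root-exponential decay for analytic control systems is known [10]. We include a proof to show that the constants depend only on the data.

**Lemma A.1.** *Under (3) there is $a_0>0$, depending only on the data, such that $s_k\lesssim\mathrm e^{-a_0\sqrt k}$ and $\Delta_k\lesssim\mathrm e^{-a_0\sqrt k/2}$.*

*Proof.* Let $\beta=1+\frac14\sin\vartheta$, $t_i=\beta^i$, and $j\ge1$. Take $t\in[t_i,t_{i+1})$ with $-j\le i<j$, and $\tau\ge0$. The disc of radius $\frac12t_i\sin\vartheta$ around $t_i+\tau$ lies in the sector, and its points have modulus at least $(t+\tau)/3$. Moreover, $t-t_i$ is at most half the radius. The first $j$ terms of the Taylor expansion of $g(t+\tau)$ in powers of $t-t_i$ therefore have error at most $2^{1-j}\omega((t+\tau)/3)$.

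Use these polynomials as an integral kernel for $t\in[a,1/a)$, where $a=\beta^{-j}$, and use zero for all other $t$. The resulting operator has rank at most $2p_Ej^2$. On $[a,1/a)$ it differs from $H_g$ by $\lesssim2^{-j}$ in norm. By the Cauchy–Schwarz inequality, the omitted part of $H_g$ has squared norm at most

$$\int_0^\infty\bigl(\min(x,a)+(x-1/a)_+\bigr)\omega(x)^2dx\le\int_0^\infty\bigl(a^\nu x^{1-\nu}+ax^2\bigr)\omega(x)^2dx\lesssim a^\nu .$$

Hence $s_{2p_Ej^2+1}\lesssim2^{-j}+\beta^{-\nu j/2}$. Together with $s_1\le\int_0^\infty\omega$, this proves the first claim. The second follows by summation. ∎
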